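# THREE NODES SUFFICE: MOTIF ROLES DETERMINE GENERIC ECOLOGICAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Motif-based alignment of food webs replaces each species by 30 counts, its three-node motif role profile, and matches species whose counts are close. We ask when matching the counts forces the links to match. For a uniformly random web it almost never does. We prove that the webs for which it does are nevertheless dense. Every web on $n$ species lies within cut distance $O(1/\sqrt{\log n})$ of a web for which every profile-preserving bijection is an isomorphism. This rate is optimal, even if motifs of any fixed larger size are allowed. In the large-network limit, a Baire-generic web is determined by the distribution of its profiles, and linear optimal transport on profiles aligns all but a vanishing fraction of its links. In particular, a generic graphon is determined by the joint law of degree, mean neighbor degree, and clustering coefficient. No finite list of rooted tree counts has this property.

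## 1 INTRODUCTION

A food web records which species feed on which, and the position of a species in the web serves as a proxy for its ecological function. A standard summary of this position is the *motif role profile* (Stouffer et al., 2012), which counts how often the species occupies each of the 30 positions in the 13 connected three-node motifs. Mora et al. (2018) used these profiles to align webs. The *Wasserstein Motifs* framework (Anonymous, n.d.; see also Xu et al., 2026) extends their approach to many-to-many alignments $T$. Its objective combines a zeroth-order term $\langle T,C\rangle$, where $C$ compares profiles, with a non-convex first-order term that compares neighborhoods. An ablation in that work finds comparable results on most tasks when the first-order term is removed. This raises a structural question: *can the cloud of role profiles, with no adjacency information, determine the web?*

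Counting suggests that it cannot. The profiles of $n$ species carry $O(n\log n)$ bits, while a web carries order $n^2$. Known reconstruction results accordingly use large motifs or special graphs. Threshold graphs and their limits are determined by their degrees (Diaconis et al., 2008), but they form a nowhere dense family. Hartman et al. (2025) reconstruct trees and certain other graphs from rooted motifs on up to $n-1$ nodes, and ask which motif size is needed to determine a given graph. Sogan & Rebafka (2026) use rooted motif densities to distinguish positions *within* a graphon, which differs from determining the graphon. Dharmawan & Chin (2026) describe block models that bounded-order motif censuses cannot distinguish.

The closest results concern finitely forcible graphons, which are determined by finitely many global subgraph densities. These include all step functions (Lovász & Sós, 2008) but are rare (Lovász & Szegedy, 2011). Every graphon is a subgraphon of a finitely forcible one (Cooper et al., 2018), and can occupy a $1-\eta$ fraction of it (Král' et al., 2020). The approximation results among these use forcing graphs that depend on the number of steps or on $\eta$. We borrow from this literature, beginning with Glebov et al. (2019), the idea of distinguishing parts by degree and using small auxiliary parts to control a large one. Its decorated constraints are unavailable here, because a profile reports only totals and does not say in which parts a species' neighbors lie. Appendix A.1 summarizes the comparison.

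*The paper makes four contributions:*

1. *Sharp density:* Webs determined by their three-node profiles approximate every web at the rate $\Theta(1/\sqrt{\log n})$. Motifs of a larger fixed size can improve only the constant.
2. *Correlation cost:* For webs without mutual predation, the approximation also holds for the Pearson cost of Mora et al. (2018), which discards scale and offset.
3. *Generic alignment:* For a generic limit web, a small zeroth-order cost forces a small link distortion.
4. *Insufficiency of trees:* For generic graphons, no finite list of rooted tree densities can replace the profile.

**Notations:** A *web* is a finite directed graph without loops or parallel arcs. Each ordered pair of species has a state $s\in\{0,\to,\leftarrow,\leftrightarrow\}$, with indicator matrix $A^s$. A pair with nonzero state is a *link*, and $A=\sum_{s\ne0}A^s$. The *degree* of a species is its number of links, and its profile is $\mathfrak m(x)\in\mathbb Z^{30}$. The symbol $\mathcal K$ denotes any one of four classes: all webs, *oriented* webs (no $\leftrightarrow$), *acyclic* webs, or *symmetric* webs (only $\leftrightarrow$, that is, undirected graphs). For a matrix $\Delta$, write $\Delta(S,S')=\sum_{x\in S,y\in S'}\Delta_{xy}$. The cut distance between webs on the same $n$ species is
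$$d_\square(F,G)=n^{-2}\max_{s,S,S'}|(A_F^s-A_G^s)(S,S')|.$$

## 2 FOOD WEBS DETERMINED BY THEIR MOTIF ROLES

**Definition 2.1** (Rigid web). *A web $G$ is rigid if, for every web $G'$, every profile-preserving bijection from the species of $G$ to those of $G'$ is an isomorphism.*

The competitor $G'$ need not belong to the class of $G$. Rigidity also controls non-deterministic alignments. Suppose that $C$ vanishes only on equal profiles. By Birkhoff's theorem, a coupling of the uniform measures on two webs of equal size with $\langle T,C\rangle=0$ is a mixture of profile-preserving bijections. If one web is rigid, it is a mixture of isomorphisms.

**Theorem 1.** *There are constants $K$ and $c_\ell>0$ such that the following hold for each class $\mathcal K$, each fixed $\ell\ge3$, and all sufficiently large $n$.*

1. *For every $F\in\mathcal K$ on $n$ species, there is a rigid $G\in\mathcal K$ on the same species with $d_\square(F,G)\le K/\sqrt{\log n}$.*
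2. *Some $F\in\mathcal K$ on $n$ species is at distance at least $c_\ell/\sqrt{\log n}$ from every web that is determined up to isomorphism by its multiset of role profiles for motifs on at most $\ell$ nodes.*

### 2.1 CONSTRUCTION OF RIGID WEBS

The main step is to make an arbitrary block pattern rigid at polynomial cost.

**Proposition 1.** *Let $H\in\mathcal K$ be a web on $\{1,\dots,k\}$ with all degrees between $2$ and $k-2$, and let $n\ge10^4k^9$. There is a rigid $G\in\mathcal K$ on $n$ species, with all degrees at least $2$, that contains disjoint sets $V_1,\dots,V_k$ of size at least $n/(k+2)$ such that every pair in $V_i\times V_j$ has the state of $(i,j)$ in $H$.*

A species linked to $V_i\cup V_j$ reports the number of links in that set through its triangle count. The difficulty is to force its counterpart in $G'$ to have the same neighbors. We do this with three kinds of *sentinel* species.

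* A *gauge* is linked to all species above a degree threshold. Its neighbors have the largest possible total degree, so its neighborhood is forced. Its triangle count then fixes the number of links above the threshold.
* A *ruler* is linked to a low-degree set and to a run of blocks just above its own degree. Given what the gauges report, this neighborhood is also extremal.
* A *probe* is linked to $V_i\cup V_j$. Differences between the triangle counts of rulers force its neighborhood.

The block sizes are perturbed so that each ruler's degree falls immediately below the run it measures. Appendix A.2 gives the construction, and Appendix B contains all proofs.

### 2.2 THE CORRELATION COST

The cost of Mora et al. (2018) is $C_{xy}=1-\rho(\mathfrak m(x),\mathfrak m(y))$, where $\rho$ is the Pearson correlation. It loses a scale and an offset at every species. A single species in mutual predation with all others restores both.

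**Proposition 2.** *For every oriented web $F$ on $n$ species, with $n$ large, there is a web $G$ with $d_\square(F,G)=O(1/\sqrt{\log n})$ such that every bijection of zero correlation cost from $G$ to any web is an isomorphism.*

## 3 ALIGNMENT OF GENERIC LARGE WEBS

A *limit web* $W$ consists of a standard probability space and measurable kernels $W^s\ge0$ such that $\sum_sW^s=1$, $W^\to(x,y)=W^\leftarrow(y,x)$, and $W^\leftrightarrow$ is symmetric. Finite webs with the uniform measure are examples. The distance $\delta_\square(W_1,W_2)$ is the infimum, over couplings of the two spaces, of $\max_s\|W_1^s-W_2^s\|_\square$, where $\|U\|_\square=\sup_{S,S'}|\int_{S\times S'}U|$.

After identifying points at distance zero, limit webs form a compact metric space (Lovász & Szegedy, 2007; for the directed and colored versions, see Diaconis & Janson, 2008, and Lovász & Vesztergombi, 2013). Let $\overline{\mathcal K}$ be the closure of $\mathcal K$. For symmetric webs this is the space of graphons.

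The profile $\mathfrak m_W(x)\in[0,1]^{30}$ lists the probabilities that $x$ occupies each role when two further points, and then the three states, are sampled independently. For a web on $n$ species it equals $2\mathfrak m(x)/n^2+O(1/n)$. Its distribution is the *role law* of $W$. For a coupling $\pi$ of $W_1$ and $W_2$, define
$$\operatorname{cost}(\pi)=\int\|\mathfrak m_{W_1}(x)-\mathfrak m_{W_2}(x')\|_1\,d\pi(x,x'),$$
$$\operatorname{dis}(\pi)=\iint\Big(1-\sum_sW_1^s(x,y)W_2^s(x',y')\Big)\,d\pi(x,x')\,d\pi(y,y').$$
The first quantity is the zeroth-order cost. Its minimum, $\operatorname{OT}(W_1,W_2)$, is the Wasserstein distance between the role laws. The second is the probability that two aligned pairs have different states. For finite webs it is the Gromov–Wasserstein objective with zero-one loss. It bounds $\delta_\square(W_1,W_2)$ from above.

**Definition 3.1** (Role-forced web). *A limit web $W$ is role-forced if for every $\eta>0$ there is $\delta>0$ with the following property. Whenever $\operatorname{OT}(W,W_1)<\delta$ and $\operatorname{OT}(W,W_2)<\delta$, every coupling $\pi$ of $W_1$ and $W_2$ with $\operatorname{cost}(\pi)<\delta$ has $\operatorname{dis}(\pi)<\eta$.*

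Taking $W_1=W$ shows that a role-forced web is determined by its role law among all limit webs.

**Theorem 2.** *For each class $\mathcal K$, the role-forced webs form a dense $G_\delta$ subset of $\overline{\mathcal K}$. In particular, a generic graphon $W$ is determined by the joint law of*
$$d(x)=\int W(x,y)\,dy,\quad p(x)=\int W(x,y)d(y)\,dy,\quad t(x)=\iint W(x,y)W(x,z)W(y,z)\,dy\,dz.$$

Here $p/d$ is the mean neighbor degree and $t/d^2$ is the clustering coefficient.

Without its first-order term, Wasserstein Motifs is the linear program that minimizes $\langle T,C\rangle-\epsilon\|T\|_1$ over nonnegative $T$ whose marginals are bounded by the uniform probability measures.

**Corollary 1.** *Let $G_n$ and $G_n'$ be webs of sizes tending to infinity whose role laws converge to that of a role-forced $W$. Fix $\epsilon>0$, and let $C$ be the $\ell_1$ distance between normalized profiles. Then both sequences converge to $W$ in cut distance, and any minimizers $T_n$ of the linear program satisfy $\|T_n\|_1\to1$ and $\operatorname{dis}(T_n)\to0$.*

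**Remark 3.1.** *Genericity is topological, and there are natural exceptions. If $f,g$ are orthogonal $\pm1$-valued functions of mean zero, then $\frac12+\frac14(f\otimes f-g\otimes g)$ has the same role law as the constant graphon $\frac12$. The cost must also retain scale: replacing a limit web by two disjoint half-size copies multiplies all profiles by $1/4$, which correlation does not detect.*

## 4 INSUFFICIENCY OF TREE COUNTS

The functions $d$ and $p$ are homomorphism densities of rooted trees. The next result shows that no finite number of further trees can replace $t$. It includes the degree distribution, so three is the smallest motif size for which Theorem 2 holds.

**Theorem 3.** *For every finite list of rooted trees, the graphons determined by the joint law of the corresponding rooted homomorphism densities form a meager set.*

## 5 CONCLUSIONS AND FUTURE WORK

Three-node role profiles determine a family of webs that is as dense, up to a constant, as any fixed motif size permits. At a generic limit they also certify that an alignment preserves links. These results are asymptotic and concern dense networks. They give no guarantee for empirical webs with a few dozen species.

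We do not know whether degrees and triangle counts alone determine a generic graphon, or whether there is an analogue for sparse webs. It would also be useful to have a test that bounds, from an observed role cloud, the distortion of every low-cost alignment.

## REFERENCES

Anonymous. Wasserstein Motifs: Non-deterministic alignment of ecological networks. Manuscript, n.d.

J. W. Cooper, D. Král', and T. L. Martins. Finitely forcible graph limits are universal. *Advances in Mathematics*, 2018.

S. H. Dharmawan and P. Chin. Bounded-order non-identifiability in latent structure block models: The fiber in closed form. arXiv:2611.23547, 2026.

P. Diaconis, S. Holmes, and S. Janson. Threshold graph limits and random threshold graphs. *Internet Mathematics*, 2008.

P. Diaconis and S. Janson. Graph limits and exchangeable random graphs. *Rendiconti di Matematica*, 2008.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

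R. Glebov, D. Král', and J. Volec. Compactness and finite forcibility of graphons. *Journal of the European Mathematical Society*, 2019.

D. Hartman, A. Pokorná, and D. Trlifaj. Reconstructing graphs and their connectivity using graphlets. arXiv:2508.19189, 2025.

S. Janson. *Graphons, Cut Norm and Distance, Couplings and Rearrangements*. NYJM Monographs, 2013.

O. Klopp and N. Verzelen. Optimal graphon estimation in cut distance. *Probability Theory and Related Fields*, 2019.

D. Král', L. M. Lovász, J. A. Noel, and J. Sosnovec. Finitely forcible graphons with an almost arbitrary structure. *Discrete Analysis*, 2020.

L. Lovász and V. T. Sós. Generalized quasirandom graphs. *Journal of Combinatorial Theory B*, 2008.

L. Lovász and B. Szegedy. Szemerédi's lemma for the analyst. *Geometric and Functional Analysis*, 2007.

L. Lovász and B. Szegedy. Regularity partitions and the topology of graphons. In *An Irregular Mind*, 2010.

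L. Lovász and B. Szegedy. Finitely forcible graphons. *Journal of Combinatorial Theory B*, 2011.

L. Lovász and K. Vesztergombi. Non-deterministic graph property testing. *Combinatorics, Probability and Computing*, 2013.

B. Bramon Mora, D. Gravel, L. J. Gilarranz, T. Poisot, and D. B. Stouffer. Identifying a common backbone of interactions underlying food webs from different ecosystems. *Nature Communications*, 2018.

R. B. Sogan and T. Rebafka. Beyond degree: Rooted motif signatures for latent position identifiability in graphon models. arXiv:2607.01358, 2026.

D. B. Stouffer, M. Sales-Pardo, M. I. Sirer, and J. Bascompte. Evolutionary conservation of species' roles in food webs. *Science*, 2012.

Y. Xu, C. Taveras, L. Beaudrot, and C. A. Uribe. Identifying common backbones of interactions underlying food webs via non-deterministic alignments. arXiv:2607.27496, 2026.

# A APPENDIX

## A.1 TABLE OF COMPARISON

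| Work | Data | Objects determined |
|---|---|---|
| Diaconis et al. (2008) | Degree law | Threshold graphons |
| Hartman et al. (2025) | Rooted motifs on up to $n-1$ nodes | Trees and certain other graphs |
| Lovász & Sós (2008) | Subgraph densities, depending on the number of steps | Step graphons |
| Král' et al. (2020) | Subgraph densities, depending on the accuracy | A dense family of graphons |
| Theorems 1 and 2 | Rooted motifs on three nodes | An optimally dense family of finite webs; generic limit webs |

## A.2 CONSTRUCTION DETAILS

Let $H$ and $n$ be as in Proposition 1. Number the species of $H$ so that their degrees satisfy $D_1\le\dots\le D_k$, and put $E_i=D_i-1\ge1$. We first build an undirected graph $\Gamma$, which may have loops.

**Parameters.** Set
$$a=2k^3,\qquad \beta=12ak^4,\qquad b_i=2k^2i+i^2\quad(1\le i\le2k).$$
Any sum of at most $k$ of the numbers $2ab_i$ is at most $\beta$. The sums $b_i+b_j$ with $i<j\le k$ are distinct, since each determines $i+j$ and $i^2+j^2$. The number of sentinels will be
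$$\sigma=\tbinom k2+k\big(\tbinom k2+1\big)+2k+1\le a/2.$$
Choose integers $\Lambda\in[10\beta,10\beta+k]$ and $M$ with
$$n=(k+1)M+\Lambda+2a\textstyle\sum_{i\le k}b_i+\sigma.$$
The last three terms total at most $13\beta$, and $n\ge400k^2\beta$. Hence $M\ge n/(k+2)\ge100k\beta$. Define
$$w_i=M+2ab_i,\qquad U_i=w_1+\dots+w_i,\qquad U_0=0,\qquad L=M+\Lambda.$$
For $1\le j\le k$, let $\iota(j)$ be the largest $i$ with $i+E_i\le j$, or $0$ if there is none. Thus $\iota$ is nondecreasing and $\iota(j)<j$. For $1\le i,j\le k$, put
$$\nu_i=L+U_{i+E_i}-U_i-a,\qquad \phi_j=L+U_j-U_{\iota(j)},$$
and let $\nu_0=\phi_0=w_{k-1}+w_k$. We claim that
$$\nu_0<\nu_1<\dots<\nu_k,\qquad \nu_{\iota(j)}<\phi_j<\nu_{\iota(j)+1},\qquad \phi_0<\phi_1<\dots<\phi_k.\tag{1}$$

The values $\nu_i,\phi_j$ with positive index are at least $2M+10\beta$, whereas $\nu_0\le2M+\beta$. For $E\ge1$, the window $U_{i+E}-U_i$ increases with $E$, and increases by at least $2a$ when $i$ increases by one. This proves the first chain.

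Now let $i=\iota(j)$. If $i\ge1$, then $j\ge i+E_i$ gives $\phi_j\ge\nu_i+a$. Maximality gives $j\le i+E_{i+1}$, so
$$\phi_j\le L+U_{i+E_{i+1}}-U_i\le\nu_{i+1}-a.$$
This proves the middle assertion. The last chain follows from it when $\iota(j)<\iota(j+1)$, and from the definition otherwise.

**Ordinary species.** Take *blocks* $V_1,\dots,V_k$ with $|V_i|=w_i$, and join $V_i$ completely to $V_j$ when $i,j$ are linked in $H$. Join each $V_i$ completely to a new set $P_i$ of size
$$|P_i|=\nu_i-\sum_{j\text{ linked to }i}w_j\in[9\beta,12\beta].$$
Add a set $P_0$ so that $P=P_0\cup\dots\cup P_k$ has size $L$. The *level* $\operatorname{lev}(x)$ of any species is its number of ordinary neighbors. It is $0$ on $P_0$, $w_i$ on $P_i$, and $\nu_i$ on $V_i$.

**Probes.** For each $i<j$, add a probe joined to $V_i\cup V_j$. The probe levels are distinct and lie in $[2M+a,\phi_0]$. List the probes as $z_1,z_2,\dots$ by increasing level. Let $Z_h=\{z_1,\dots,z_h\}$, and let $Z$ be the set of all probes.

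**Rulers.** Put $I_j=V_{\iota(j)+1}\cup\dots\cup V_j$. For $1\le j\le k$ and $0\le h\le\binom k2$, add a ruler $r_{j,h}$ joined to $P\cup Z_h\cup I_j$. Its level is $\phi_j$. Let $R_j$ be the set of rulers with first index $j$, and put
$$\kappa_j=2\phi_j-\nu_j-2M.$$
If $\kappa_j<0$, make $R_j$ complete, with a loop at each vertex.

**Gauges.** Add one gauge for each test "$\operatorname{lev}>\phi_j$" with $0\le j\le k$, and one for each test "$\operatorname{lev}\ge\phi_j$" with $1\le j\le k$. Join each gauge to the non-gauges that pass its test. This fixes the gauge levels. Order the gauges arbitrarily, and join each to those later gauges that pass its test. Give it a loop if it passes its own test.

This completes $\Gamma$, which has $n$ vertices.

**Separation.** Every level has the form $cM+e\Lambda+u$, where $c$ is an integer, $e\in\{0,1\}$, and $u\in[0,\beta]$ is a multiple of $a$. We have $e=1$ exactly on blocks and rulers. Distinct levels therefore differ by at least $a$. Whether loops are counted once or deleted, the degree satisfies
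$$\operatorname{lev}(x)\le d(x)\le\operatorname{lev}(x)+a/2.\tag{2}$$
Moreover, $\kappa_j$ is congruent modulo $M$ to a number in $[9\beta,13\beta]$, so
$$|\kappa_j|\ge9\beta.\tag{3}$$

**Directions.** The links of $G$ are the non-loop edges of $\Gamma$. For the symmetric class, make them all mutual. For the other classes, proceed as follows.

* Between blocks, copy the states of $H$.
* Fix a linear order on $H$, topological if $H$ is acyclic. If $i$ precedes $j$, direct the links between their probe $z$ and the blocks as $V_i\to z\to V_j$.
* List all species with the gauges, the rulers, and $P$ first, and call these species *early*. Direct every link with an early endpoint forward in the list.

Then $G\in\mathcal K$, and all its degrees are at least $2$.

# B PROOF OF CLAIMS

## B.1 PROOF OF PROPOSITION 1

A *fractional web* is a tuple of nonnegative matrices $A^s$ that sum to the all-ones matrix, with $A^\leftarrow=(A^\to)^\top$ and $A^\leftrightarrow$ symmetric. For nonzero states, define
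$$d^s(x)=\sum_yA^s_{xy},\qquad p^s(x)=\sum_yA^s_{xy}d(y),\qquad t^{s,s',s''}(x)=\sum_{y,z}A^s_{xy}A^{s'}_{xz}A^{s''}_{yz}.$$
Omitting superscripts means summing over nonzero states. For limit webs, integrals replace the sums.

**Lemma 1.** *If a species of degree at least $2$ has the same profile as a species of another web, then all these statistics agree at the two species. For limit webs, the statistics are fixed continuous functions of the profile.*

*Proof.* Let $N^{s,s',s''}(x)$ count ordered pairs of distinct species $y,z\ne x$ for which $(x,y),(x,z),(y,z)$ have states $s,s',s''$. If at most one state is zero, this is a fixed multiple of a role count. For $s\ne0$,
$$d^s(d-1)=\sum_{s'\ne0}\sum_{s''}N^{s,s',s''},\qquad p^s=d^s+\sum_{s'}\sum_{s''\ne0}N^{s,s',s''}.$$
Summing the first identity gives $d(d-1)>0$, hence $d$, and then $d^s$ and $p^s$. Also $t^{s,s',s''}=N^{s,s',s''}$. In a limit web, $(d^s)^2$, $p^s$, and $t^{s,s',s''}$ are linear in the profile by the same expansions. $\square$

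Write $N(x)$ for the neighborhood of $x$ in $\Gamma$.

**Lemma 2.** *Let $d$ satisfy (2), and let $\Delta$ be a real symmetric matrix indexed by the vertices of $\Gamma$. Suppose that:*

*(a) $\Delta\le0$ on edges and loops of $\Gamma$, and $\Delta\ge0$ elsewhere;*

*(b) $\Delta\mathbf 1=\Delta d=0$;*

*(c) $\Delta(N(x),N(x))=0$ whenever row $x$ of $\Delta$ vanishes.*

*Then $\Delta=0$.*

*Proof.* Call $x$ *settled* if its row vanishes. Settled vertices can be removed from any set in (c). We use the following threshold principle. Suppose that row $x$ is supported on a set $S$, and that within $S$ we have $d>\theta$ on the neighbors of $x$ and $d<\theta$ on its non-neighbors. Then every term of
$$\sum_{y\in S}\Delta_{xy}(d(y)-\theta)=0$$
is nonpositive, so $x$ is settled.

**Step 1: gauges.** By (2), the threshold principle settles the gauges in their chosen order, with $\theta=\phi_j+3a/4$ or $\theta=\phi_j-a/4$.

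Let $Y_j$ be the set of non-gauges of level greater than $\phi_j$. By (1), the non-gauges of level exactly $\phi_j$, for $j\ge1$, form $R_j$. Applying (c) to the two gauges at $\phi_j$ and subtracting gives
$$2\Delta(R_j,Y_j)+\Delta(R_j,R_j)=0.\tag{4}$$
The remaining gauge gives $\Delta(Y_0,Y_0)=0$. Zero row sums imply $\Delta(S,S)=\Delta(S^c,S^c)$ for every $S$, so $\Delta(P\cup Z,P\cup Z)=0$. This set spans no edges. By (a),
$$\Delta\text{ vanishes on }(P\cup Z)\times(P\cup Z).\tag{5}$$

**Step 2: rulers.** We settle $R_k,\dots,R_1$ in turn. Suppose that all $R_{j'}$ with $j'>j$ are settled. For $r=r_{j,h}$, put
$$\theta_r=\operatorname{lev}(z_h)+3a/4,\qquad \theta'=\nu_j+3a/4>\theta_r,$$
with the convention $\operatorname{lev}(z_0)=2M$. Define
$$c_r(y)=\frac{d(y)-\theta_r}{\theta'-\theta_r}-\mathbf 1[y\in Y_j]-\frac12\mathbf 1[y\in R_j].$$
By (b) and (4),
$$\sum_{r\in R_j}\sum_y\Delta_{ry}c_r(y)=0.\tag{6}$$
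Let $y$ be neither a gauge nor a member of $R_{j'}$ with $j'>j$. We claim that $c_r(y)<0$ if $y\in N(r)$, and $c_r(y)>0$ otherwise.

* If $y\notin Y_j\cup R_j$, the sign is that of $d(y)-\theta_r$. It is negative on $P\cup Z_h$ and positive elsewhere.
* If $y\in Y_j$, then $y\in V_l$ for some $l>\iota(j)$, by (1). The sign is that of $d(y)-\theta'$. It is negative for $l\le j$ and positive for $l>j$.
* If $y\in R_j$, the sign is that of $2d(y)-\theta_r-\theta'$. This differs from $\kappa_j$ by at most $\beta+2a$, so by (3) it has the sign of $\kappa_j$.

Since $I_j\subseteq Y_j$, these cases prove the claim. Every term in (6) is therefore nonnegative, and $R_j$ is settled.

**Step 3: probes.** By (c), the entries of $\Delta$ on $(P\cup Z_h\cup I_j)^2$ sum to zero. Subtracting the identities for $h$ and $h-1$ and using (5) gives $\Delta(z_h,I_j)=0$.

The set $I_j$ consists of $V_j$ and some earlier blocks. Induction on $j$ gives $\Delta(z_h,V_j)=0$. The entries in this sum have a common sign, so they vanish. Together with (5), this settles every probe.

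**Step 4: blocks.** Applying (c) to the probes gives
$$\Delta(V_i,V_i)+\Delta(V_j,V_j)+2\Delta(V_i,V_j)=0\qquad(i\ne j).$$
Each $i$ has a non-neighbor $j\ne i$ in $H$. For that pair all three terms are nonnegative, so $\Delta(V_i,V_i)=0$. Hence $\Delta(V_i,V_j)=0$ for all $i,j$. By (a), all entries within and between blocks vanish.

**Step 5: the set $P$.** Only entries between $P$ and the blocks remain. Suppose that $V_{i+1},\dots,V_k$ are settled. The row of $x\in P_i$ is supported on $V_1\cup\dots\cup V_i$, where its neighbors are the vertices of highest level. The threshold principle settles $P_i$. The row of $y\in V_i$ now vanishes on $N(y)$, is nonnegative elsewhere, and sums to zero. Thus $V_i$ is settled. Downward induction on $i$ completes the proof. $\square$

We next recover directions, in a form that will also apply to limits. Call a fractional web $(B^s)$ a *shadow* of $(A^s)$ if:

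1. their statistics $d^s$ and $p^s$ agree everywhere;
2. their statistics $t$ agree at every $x$ for which the rows $A_{x\cdot}$ and $B_{x\cdot}$ are equal and $\{0,1\}$-valued;
3. their statistics $t^{s,s',s''}$ agree at every $x$ for which, for all states $s$, the rows $A^s_{x\cdot}$ and $B^s_{x\cdot}$ are equal and $\{0,1\}$-valued.

Let $G^\circ$ be the fractional web obtained by restoring the loops of $\Gamma$ to $G$. A loop has $A^\leftrightarrow_{xx}=1$ in the symmetric class, and $A^\to_{xx}=A^\leftarrow_{xx}=\frac12$ in the other classes.

**Lemma 3.** *Every shadow of $G^\circ$, and every shadow of $G$ whose link matrix has zero diagonal, agrees with $G$ off the diagonal.*

*Proof.* In both cases $\Delta=B-A$ satisfies the hypotheses of Lemma 2. Deleting a loop at $x$ does not affect (c), because row $x$ is assumed to vanish there. Thus $B=A$. For the symmetric class, $d^\to=d^\leftarrow=0$ finishes the proof.

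For the other classes, let $S$ be an initial segment of the early species. Antisymmetry gives
$$\sum_{x\in S}\big(d^\to(x)-d^\leftarrow(x)\big)=(B^\to-B^\leftarrow)(S,S^c).$$
The left side equals $A(S,S^c)=B(S,S^c)$, since all links across this cut point out of $S$ in $G$. Hence $B^\to=B$ across the cut. Varying $S$ determines every off-diagonal pair with an early endpoint.

Consider a probe with $V_i\to z\to V_j$. The row $(B^\to-A^\to)_{z\cdot}$ is supported on $V_i\cup V_j$. It is nonnegative on $V_i$, nonpositive on $V_j$, and orthogonal to $\mathbf 1$ and $d$. A degree threshold separates the two blocks, so this row vanishes. Since $d^\leftrightarrow(z)=0$, the rows at $z$ agree for all states.

The statistic $t^{\leftarrow,\to,s}(z)$ now sums $B^s$ over $V_i\times V_j$ and over pairs already determined. Therefore $B^s(V_i,V_j)=A^s(V_i,V_j)$ for $s\ne0$. Each $A^s$ is constantly $0$ or constantly $1$ on this rectangle, so the entries agree. $\square$

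*Proof of Proposition 1.* Only rigidity remains to be shown. Identify the species of $G'$ with those of $G$ by a profile-preserving bijection. By Lemma 1, $G'$ is a shadow of $G$. By Lemma 3, $G'=G$. $\square$

## B.2 PROOF OF THEOREM 1

**Upper bound.** We use the weak regularity lemma (Frieze & Kannan, 1999). For a square matrix with entries in $[0,1]$ and $\eta>0$, there is a partition of the indices into $2^{O(1/\eta^2)}$ classes such that block averaging changes the matrix by at most $\eta$ in normalized cut norm. Averaging contracts this norm, so every refinement has error at most $2\eta$.

If $\mathcal K$ is the acyclic class, first split a topological order of $F$ into $\lceil1/\eta\rceil$ nearly equal intervals and delete the links inside them. This costs $O(\eta)$. Apply the lemma to the four state matrices and take a common refinement, also refining by these intervals when present. With $\eta=K_0/\sqrt{\log n}$ and $K_0$ large, the number of classes is $q\le n^{1/20}$.

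Put $k_0=\lfloor n^{1/10}\rfloor$ and $k=k_0+5$. Choose disjoint cells $Q_1,\dots,Q_{k_0}$ of size $m=\lfloor n/(k+q+2)\rfloor$, each inside a class. This is possible because the classes hold at least $n/m-q$ such cells. The chosen cells cover all but an $O(n^{-1/20})$ fraction of the species.

Form a web $H_0$ on $\{1,\dots,k_0\}$ by drawing the states of the pairs $i<j$ independently, according to the averages between the classes containing $Q_i$ and $Q_j$. Then $H_0\in\mathcal K$. Hoeffding's inequality and a union bound over the $4\cdot4^{k_0}$ choices of a state and two subsets give an outcome within $O(k_0^{-1/2})$ of these averages in normalized cut norm. Replacing indices by equal cells preserves that norm.

Add two mutually unlinked species joined to all of $H_0$, and a separate triangle, with directions chosen to remain in $\mathcal K$. The resulting web $H$ has all degrees between $2$ and $k-2$. For large $n$, Proposition 1 applies. Label the species of $G$ so that each cell lies in its corresponding block. Then
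$$d_\square(F,G)=O(\eta+k_0^{-1/2}+n^{-1/20})=O(1/\sqrt{\log n}).$$

**Lower bound.** We use a packing argument of a kind familiar from graphon estimation (Klopp & Verzelen, 2019). There are $O_\ell(1)$ roles, and each count is less than $n^\ell$. Including the $n!$ labelings, at most $\exp(K_\ell n\log n)$ labeled webs are determined by their profiles.

Let $m=\lfloor n/2\rfloor$, $r=\lceil30K_\ell\log n\rceil$, and $b=\lfloor m/r\rfloor$. A greedy choice gives at least $e^{mr/8}>\exp(K_\ell n\log n)$ binary $m\times r$ matrices at pairwise Hamming distance at least $mr/4$. Repeat each column $b$ times and view the result as a bipartite web, padded with isolated species. Direct all links the same way, or make them mutual in the symmetric class.

Let $D$ be the difference of two of the matrices, with $h_x$ nonzero entries in row $x$. For independent random signs $\xi_j$, Khintchine's inequality gives
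$$\mathbb E\sum_x\Big|\sum_jD_{xj}\xi_j\Big|\ge\sum_x\sqrt{h_x/2}\ge\frac{\sum_xh_x}{\sqrt{2r}}\ge\frac{m\sqrt r}{4\sqrt2}.$$
Fix signs attaining this bound, and split both rows and columns by sign. One of the four rectangles shows that the two webs are at distance at least $bm\sqrt r/(16\sqrt2\,n^2)\ge c/\sqrt r$.

A determined web is at distance less than $c/(2\sqrt r)$ from at most one member of this family. Some member is therefore at least that far from all determined webs. $\square$

## B.3 PROOF OF PROPOSITION 2

Delete a species $o$ from $F$, and approximate the rest by the rigid oriented web $G_0$ of Appendix B.2. Obtain $G$ by joining $o$ mutually to all of $G_0$. The distance bound is preserved. Every profile in $G$ is nonzero and has a zero entry, so it is nonconstant.

Identify the species of $G'$ with those of $G$ by a zero-cost bijection, and mark statistics of $G'$ by primes. At each species,
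$$\mathfrak m'(x)=\lambda_x\mathfrak m(x)+c_x\mathbf 1,\qquad\lambda_x>0.$$
For distinct nonzero states $s,s'$, four roles have the root linked to the other two nodes in states $s$ and $s'$. Their counts sum to $d^sd^{s'}$. For $s=s'$ there are three such roles, with sum $\binom{d^s}2$.

Let $u,v$ be the numbers of one-way outgoing and incoming links at $o$ in $G'$. Then $\binom u2=\binom v2=3c_o$ and $uv=4c_o$. If $c_o>0$, then $u=v\ge2$ and $u(u-1)/2=3u^2/4$, which is impossible. Thus $c_o=0$, and the same roles occur at $o$ in both webs.

It follows that $o$ has at least two links in $G'$, all mutual. It is not the end of an induced three-node path, so it is linked to every other member of its component $S$. It lies in no fully mutual triangle, so $S$ contains no other mutual links.

Each $x\in S\setminus\{o\}$ therefore has exactly one mutual link in both webs. Comparing $\binom{d^\leftrightarrow}2$ gives $c_x=0$. Let $e\ge2$ and $e'$ be its numbers of one-way links in $G$ and $G'$. Then $e'=\lambda_xe$ and $\binom{e'}2=\lambda_x\binom e2$, so $e'=e$ and $\lambda_x=1$.

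The species $x$ ends an induced path with two mutual links $n-2-e$ times in $G$ and $|S|-2-e$ times in $G'$. Hence $|S|=n$. In both webs, the motifs without mutual links are exactly those avoiding $o$. Thus $G'-o$ has the profiles of $G_0$, and rigidity gives $G'=G$. $\square$

## B.4 PROOFS OF THEOREM 2 AND COROLLARY 1

Let $\omega_\delta(W)$ be the supremum of $\operatorname{dis}(\pi)$ over all $W_1,W_2,\pi$ with $\operatorname{OT}(W,W_i)<\delta$ and $\operatorname{cost}(\pi)<\delta$. Put $\omega=\inf_{\delta>0}\omega_\delta$. A web is role-forced exactly when $\omega=0$.

**Lemma 4.** *For each $\eta>0$, the set $\{\omega<\eta\}$ is open.*

*Proof.* Each profile coordinate is a sum of rooted integrals of products of three kernels. On a coupling space, integrate the difference of two such integrals against its sign, and replace the kernels one at a time. In each of the three resulting terms, fixing the variable absent from the replaced kernel bounds the term by four times a cut norm. Hence $\operatorname{OT}\le K_1\delta_\square$ for an absolute constant $K_1$. If $\operatorname{OT}(W,W')<\delta/2$, the triangle inequality gives $\omega_{\delta/2}(W')\le\omega_\delta(W)$. The claim follows. $\square$

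For the web $G$ of Appendix A.2, define a limit web $W^\circ$ by replacing each species with an interval of measure $1/n$. Between intervals, copy the states of $G$. An interval has no internal links unless its species has a loop in $\Gamma$. In that case, make it mutually complete in the symmetric class, and direct it from left to right in the other classes.

Discretizing the intervals shows that $W^\circ\in\overline{\mathcal K}$. Also $\delta_\square(W^\circ,G)\le1/n$. The averages of $W^\circ$ over pairs of intervals form $G^\circ$, and its link kernel is constant on each such pair.

**Lemma 5.** *We have $\omega(W^\circ)\le2/n$.*

*Proof.* Let $\pi_m$ couple $W^\circ$ with $W_m$, and suppose that $\operatorname{cost}(\pi_m)\to0$. We first show that
$$\limsup_m\operatorname{dis}(\pi_m)\le1/n.\tag{7}$$
Pull both webs back to the coupling space, which the intervals divide into cells of measure $1/n$. Let $(B_m^s)$ be the cell averages of $W_m$. Pass to a subsequence that attains the upper limit and along which $B_m^s\to B^s$. We verify that $(B^s)$ is a shadow of $G^\circ=(A^s)$.

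By Lemma 1, the differences between the statistics of $W_m$ and $W^\circ$ tend to zero in $L^1(\pi_m)$. Averaging $d^s$ over a cell gives $d^s_B=d^s_A$. The degree function of $W^\circ$ equals $d_A(y)/n$ on cell $y$. Hence the average of $p^s_{W_m}$ on cell $x$ is
$$n^{-2}\sum_y(B_m^s)_{xy}\,d_A(y)+o(1),$$
which gives $p^s_B=p^s_A$.

Suppose that $B_{x\cdot}=A_{x\cdot}$ is $\{0,1\}$-valued. A $[0,1]$-valued function whose average tends to $0$ or $1$ tends to that constant in $L^1$. The average of $t_{W_m}$ on cell $x$ is therefore
$$n^{-2}\sum_{y,z}A_{xy}A_{xz}(B_m)_{yz}+o(1).$$
This gives $t_B(x)=t_A(x)$. The same argument with state superscripts gives the third shadow condition.

By Lemma 3, the off-diagonal cell averages converge to the states of $G$. Their contribution to the distortion tends to zero. The diagonal cells have total measure $1/n$, which proves (7).

Now take $W_1,W_2,\pi$ as in the definition of $\omega_\delta(W^\circ)$. Glue $\pi$ to a coupling $\pi_1$ of $W^\circ$ and $W_1$ of cost less than $\delta$. The induced coupling $\pi_2$ of $W^\circ$ and $W_2$ has cost less than $2\delta$. Sampling states independently in the three webs and applying a union bound gives
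$$\operatorname{dis}(\pi)\le\operatorname{dis}(\pi_1)+\operatorname{dis}(\pi_2).$$
Letting $\delta\to0$ and using (7) proves the lemma. $\square$

*Proof of Theorem 2.* Replacing every species by equally many unlinked twins preserves both the class and the associated limit web. So webs in $\mathcal K$ of arbitrarily large size approximate any point of $\overline{\mathcal K}$. By Appendix B.2, so do the webs $W^\circ$ with arbitrarily large $n$.

Lemmas 4 and 5 show that $\{\omega<1/j\}$ is open and dense in $\overline{\mathcal K}$ for every positive integer $j$. Baire's theorem shows that their intersection is a dense $G_\delta$ set. For graphons, the only profile entries that can be nonzero are $d^2-t$, $2(p-t)$, and $t$, which gives the last assertion. $\square$

*Proof of Corollary 1.* Cut convergence follows from Definition 3.1 with $W_1=W$. Comparing $T_n$ with an optimal full coupling gives
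$$\langle T_n,C\rangle+\epsilon(1-\|T_n\|_1)\le\operatorname{OT}(G_n,G_n')+o(1)\longrightarrow0.$$
Both terms on the left are nonnegative, so both tend to zero. Complete $T_n$ to a coupling $\pi_n\ge T_n$ by coupling the unused marginals. Since $C$ is bounded, $\operatorname{cost}(\pi_n)\to0$. Hence $\operatorname{dis}(T_n)\le\operatorname{dis}(\pi_n)\to0$. $\square$

## B.5 PROOF OF THEOREM 3

Applying Definition 3.1 to the diagonal coupling shows that role-forced graphons are $\{0,1\}$-valued. By Theorem 2, graphons that are not $\{0,1\}$-valued form a meager set. It therefore suffices to consider a $\{0,1\}$-valued graphon $W$ on $[0,1]$ that is determined by the given list.

Enlarge the list so that, with each tree, it contains the subtrees rooted at the children of its root. Let $f_1,\dots,f_r$ be the rooted densities in $W$, and regard graphons as integral operators. Each $f_i$ is a product of functions $Wf_j$ associated with smaller trees. By induction, any graphon $X$ satisfying
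$$Xf_i=Wf_i\qquad(1\le i\le r)\tag{8}$$
has the same rooted densities as $W$. The graphon $(X+W)/2$ also satisfies (8), so it is at cut distance zero from $W$. Being $\{0,1\}$-valued is preserved at cut distance zero (Janson, 2013). Hence $X=W$ almost everywhere.

For $m\ge1$, let $X_m$ minimize
$$\|X-\tfrac12\|_2^2+m\sum_i\|(X-W)f_i\|_2^2$$
over the weakly compact convex set of graphons in $L^2$. The minimum is at most $1/4$, so every weak limit point satisfies (8). Thus $X_m\to W$ weakly. Since $W$ is $\{0,1\}$-valued, the convergence also holds in $L^1$.

The first-order optimality condition says that $X_m$ is the pointwise projection of $\frac12-R_m$ onto $[0,1]$, where
$$R_m=\frac m2\sum_i(g_i\otimes f_i+f_i\otimes g_i),\qquad g_i=(X_m-W)f_i.$$
The graphons $Y_m=\mathbf 1[R_m<0]$ satisfy $|Y_m-W|\le2|X_m-W|$, so they also converge to $W$ in $L^1$.

We finish with the standard Vapnik–Chervonenkis argument (see Lovász & Szegedy, 2010, for its use with graphons). The kernel $R_m$ has rank at most $2r$. Any $2r+1$ points therefore satisfy a relation $\sum_i\gamma_iR_m(x_i,\cdot)=0$ with some $\gamma_i>0$. No point $y$ can be adjacent in $Y_m$ to exactly those $x_i$ with $\gamma_i>0$, since the sum would then be negative at $y$.

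Fix a finite graph $J$ with $2r+1$ distinguished vertices such that each subset of them is the neighborhood of some other vertex. The induced density of $J$ is zero in every $Y_m$, and hence in $W$. The graphons with zero induced density of $J$ form a closed set. This set is nowhere dense, because $(1-\eta)X+\eta/2$ has positive induced density of $J$ for every graphon $X$ and every $\eta\in(0,1]$. The graph $J$ depends only on the list of trees, so the theorem follows. $\square$
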